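# FEASIBLE APPROXIMATION OF MATCHING EQUILIBRIA AT THE OPTIMAL SAMPLING RATE FOR ARBITRARY COMPACT TYPE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matching for teams problem with $N\ge 2$ agent categories, compact metric spaces, and continuous costs. The error bound of Neufeld and Xiang for this problem has one term for each type space. With $m$ test functions and uniformly distributed $d$-dimensional types, this term is at least of order $m^{-1/d}$. We prove an approximation theorem that contains their bound and removes this dependence on the type spaces. If each type measure is replaced by $T$ independent samples, then every approximate solution of the sampled problem yields a feasible approximate equilibrium of the original one. A category whose cost is $L$-Lipschitz in the quality adds at most $CLr_T$ to the expected error. Here $C$ is universal, and $r_T$ is the largest expected Wasserstein error of a $T$-point empirical measure on the quality space. On every compact metric quality space, no method that learns the type measures from $NT$ samples has a worst-case error of smaller order than $NLr_T$. For qualities in the unit square, $O\big((NL/\epsilon)^2\log(NL/\epsilon)\big)$ agents per category suffice for expected error $\epsilon$, whatever the type spaces are. The proof rests on a new uniform law of large numbers for $c$-transforms that has no logarithmic loss.

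*Key words and phrases.* matching for teams; optimal transport; lower complexity adaptation; Gaussian processes.

## 1. Introduction

This paper determines how many sampled agents are needed to approximate an equilibrium of the matching for teams problem when the agent types may be arbitrarily complex. We work in the setting of Carlier and Ekeland [4].

**Assumption 1.1 (Matching for teams).** Let $N\ge2$.

- (A1) The type spaces $\mathcal X_1,\dots,\mathcal X_N$ and the quality space $(\mathcal Z,d_{\mathcal Z})$ are compact metric spaces.
- (A2) For each $i$, $\mu_i\in\mathcal P(\mathcal X_i)$ and $c_i:\mathcal X_i\times\mathcal Z\to\mathbb R$ is continuous.

A team has one agent from each category and trades a good of some quality $z$. Its $i$-th member, of type $x$, bears the cost $c_i(x,z)$ and receives a transfer $\varphi_i(z)$. The lowest net cost available to this agent is the $c_i$-transform
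$$\varphi_i^{c_i}(x):=\min_{z\in\mathcal Z}\{c_i(x,z)-\varphi_i(z)\}.$$

**Definition 1.2 (Approximate matching equilibrium [15]).** Functions $\varphi_i\in\mathcal C(\mathcal Z)$, a measure $\nu\in\mathcal P(\mathcal Z)$, and couplings $\gamma_i\in\Gamma(\mu_i,\nu)$ form an *$\epsilon$-matching equilibrium* if $\sum_i\varphi_i=0$ and
$$\sum_{i=1}^N\int c_i\,\mathrm d\gamma_i-\sum_{i=1}^N\int\varphi_i^{c_i}\,\mathrm d\mu_i\le\epsilon .$$

The marginal and balance constraints are exact here. Let $\alpha^\star:=\inf_\nu\sum_iW_{c_i}(\mu_i,\nu)$, where $W_{c_i}$ is the optimal transport cost. Then
$$\sum_i\int\varphi_i^{c_i}\,\mathrm d\mu_i\le\alpha^\star\le\sum_iW_{c_i}(\mu_i,\nu)\le\sum_i\int c_i\,\mathrm d\gamma_i. \tag{1.1}$$
Hence the transfers, the quality measure, and the couplings of an $\epsilon$-matching equilibrium are all $\epsilon$-optimal.

Neufeld and Xiang fix finite sets of continuous test functions, $\mathcal G_i$ on $\mathcal X_i$ and $\mathcal H$ on $\mathcal Z$. They minimize $\sum_i\int c_i\,\mathrm d\theta_i$ over measures $\theta_i$ whose first marginals agree with $\mu_i$ on $\mathcal G_i$ and whose second marginals agree with each other on $\mathcal H$. Let $\overline W_{\mu_i,\mathcal G_i}$ be the largest $W_1$-distance from $\mu_i$ to a measure that agrees with it on $\mathcal G_i$. Let $\overline W_{\mathcal H}$ be the largest $W_1$-distance between two measures that agree on $\mathcal H$.

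**Theorem 1.3 ([15, Theorem 2.13]).** *Let Assumption 1.1 hold, and let $c_i$ be $L^{(1)}_i$-Lipschitz in $x$ and $L_i^{(2)}$-Lipschitz in $z$. Take feasible solutions of the relaxed problem and of its dual with gap at most $\epsilon_0$. From them one can construct feasible transfers, couplings, and a quality measure that are $\epsilon_{\mathsf{NX}}$-optimal, where*
$$\epsilon_{\mathsf{NX}}:=\epsilon_0+(N-1)\max_iL_i^{(2)}\,\overline W_{\mathcal H}+\sum_{i=1}^NL_i^{(1)}\,\overline W_{\mu_i,\mathcal G_i}.$$

No choice of test functions frees the last sum from the dimension of the types. To see this, let $\mu_i$ be uniform on $[0,1]^d$ and let $|\mathcal G_i|=m$. By Carathéodory's theorem, some measure with at most $m+1$ atoms agrees with $\mu_i$ on $\mathcal G_i$. Cubes of side $(2m+2)^{-1/d}$ centered at these atoms cover at most half of the volume, so
$$\overline W_{\mu_i,\mathcal G_i}\ge\tfrac14(2m+2)^{-1/d}. \tag{1.2}$$

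**Application 1.4 (Business locations with detailed employee types).** In the business location model of [15], a quality is a point of a city, so $\mathcal Z\subset\mathbb R^2$. The type of an employee may record a home, a school, a partner's workplace, and a value of time. With $d$ such coordinates and uniform types, (1.2) shows that Theorem 1.3 needs order $\eta^{-d}$ test functions per category to certify an error $\eta$ per category. We show that $O(\eta^{-2}\log(1/\eta))$ sampled agents per category suffice for every $d$.

**Related work.** Carlier, Oberman, and Oudet [5] discretize all spaces and solve a linear program. Section 3 uses a program of the same form. For Wasserstein barycenters, sampling the input measures is well established. Staib et al. [17] use stochastic optimization on a fixed support, Heinemann, Munk, and Zemel [11] resample finitely supported inputs, and Portales, Pauwels, and Cazelles [16] bound the sampling error of barycenters with a prescribed number of atoms.

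The closest result is the *lower complexity adaptation* principle of Hundrieser, Staudt, and Munk [12]; see [8] for an entropic version. They observed that the $c$-transform does not increase covering numbers in the uniform norm, so that empirical transport costs converge at a rate set by the simpler of the two spaces. If the potentials have metric entropy $O(s^{-k})$ at scale $s$, their Theorem 2.2 gives the rates $T^{-1/2}$, $T^{-1/2}\log T$, and $T^{-1/k}$ for $k<2$, $k=2$, and $k>2$, respectively.

The idea that the complexity of the types can be ignored is theirs. On cubes of dimension other than two, the order of our Theorem 2.4 also follows from their proof. We replace their entropy integral by the exact matching rate of the quality space, with one constant for all spaces. In the plane, which is the case in all experiments of [15], this gives the sharp rate $\sqrt{\log T/T}$.

**Contributions and outline of the paper.**

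1. Under Assumption 1.1 alone, we prove an approximation theorem that contains the bound $\epsilon_{\mathsf{NX}}$. For sampled agents, its error bound involves only the geometry that the costs induce on $\mathcal Z$ (Theorem 2.2).
2. We prove a uniform law for $c$-transforms with a universal constant (Theorem 2.4).
3. For costs that are Lipschitz in the quality, we show that the resulting rate is minimax optimal among sampling methods, for every $\mathcal Z$, $N$, and $T$ (Theorem 2.6).
4. For such costs and a Euclidean quality space, we attain this rate with a linear program whose size does not depend on the type spaces (Theorem 3.1).

Sections 2 and 3 state the results, and Section 4 proves them.

**Notions and notations.** We write $\mathcal P(\cdot)$ for Borel probability measures, $\mathcal C(\cdot)$ for continuous functions, and $\Gamma(\mu,\nu)$ for couplings. We set $W_c(\mu,\nu):=\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,\mathrm d\gamma$, and write $W_1$ when $c$ is the given metric. The letter $C$ denotes a universal constant that may change between occurrences. Random signs are independent and uniform on $\{-1,1\}$.

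## 2. Approximation of matching for teams

### 2.1. The matching rate of the quality space

For each $i$, fix a continuous pseudo-metric $\varrho_i$ on $\mathcal Z$, with diameter $D_i$, such that
$$|c_i(x,z)-c_i(x,z')|\le\varrho_i(z,z')\qquad\text{for all }x,z,z'. \tag{2.1}$$
This is no restriction, since the maximum over $x$ of the left side is such a pseudo-metric. If $c_i$ is $L$-Lipschitz in $z$, one may take $\varrho_i=Ld_{\mathcal Z}$.

**Definition 2.1 (Matching rate).** For a continuous pseudo-metric $\varrho$ on $\mathcal Z$ and $T\in\mathbb N$, let
$$r_T(\varrho):=\sup_{\lambda\in\mathcal P(\mathcal Z)}\mathbb E\,W_\varrho(\lambda_T,\lambda),$$
where $\lambda_T$ is the empirical measure of $T$ independent samples from $\lambda$. We abbreviate $r_T:=r_T(d_{\mathcal Z})$.

For $\mathcal Z=[0,1]^{d_0}$ and $T\ge2$, it is known [1, 3, 6] that, up to constants depending on $d_0$,
$$r_T\asymp\begin{cases}T^{-1/2},&d_0=1,\\ \sqrt{\log T/T},&d_0=2,\\ T^{-1/d_0},&d_0\ge3.\end{cases} \tag{2.2}$$

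### 2.2. Construction of approximate matching equilibria

The main theorem starts from an approximate solution of a problem in which each $\mu_i$ has been replaced by some measure $\hat\mu_i$.

**Theorem 2.2 (Approximation of matching for teams).** *Let Assumption 1.1 and (2.1) hold, and let $\hat\mu_i\in\mathcal P(\mathcal X_i)$ and $\hat\nu_i,\hat\nu\in\mathcal P(\mathcal Z)$. Suppose that $\psi_i\in\mathcal C(\mathcal X_i)$, $\varphi_i\in\mathcal C(\mathcal Z)$, and $\hat\theta_i\in\Gamma(\hat\mu_i,\hat\nu_i)$ satisfy*
$$\psi_i(x)+\varphi_i(z)\le c_i(x,z),\qquad\sum_i\varphi_i=0,\qquad\sum_i\int c_i\,\mathrm d\hat\theta_i\le\sum_i\int\psi_i\,\mathrm d\hat\mu_i+\epsilon_0. \tag{2.3}$$
*Let $\hat\gamma_i$ be an optimal coupling for $W_{c_i}(\mu_i,\hat\nu)$, and define*
$$\tilde\varphi_i(z):=\max_{y\in\mathcal Z}\{\varphi_i(y)-\varrho_i(y,z)\}\quad(i<N),\qquad\tilde\varphi_N:=-\sum_{i<N}\tilde\varphi_i,$$
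$$\Delta_i:=\sup_{\varphi\in\mathcal C(\mathcal Z)}\int(\varphi^{c_i}-\psi_i)\,\mathrm d(\mu_i-\hat\mu_i),\qquad
\Omega_i:=\sup_{\varphi,\varphi'\in\mathcal C(\mathcal Z)}\int(\varphi^{c_i}-\varphi'^{\,c_i})\,\mathrm d(\mu_i-\hat\mu_i).$$
*Put $\epsilon_1:=\epsilon_0+\sum_iW_{\varrho_i}(\hat\nu_i,\hat\nu)$. Then the following statements hold.*

*(i) We have $\psi_i\le\tilde\varphi_i^{c_i}$ and*
$$\sum_i\int c_i\,\mathrm d\hat\gamma_i-\sum_i\int\psi_i\,\mathrm d\mu_i\le\epsilon_1+\sum_i\Delta_i. \tag{2.4}$$
*Moreover, $(\tilde\varphi_i),(\hat\gamma_i),\hat\nu$ form an $\epsilon$-matching equilibrium with*
$$\epsilon:=\epsilon_1+\min\Big\{\sum_i\Delta_i,\ \sum_i\Omega_i\Big\},$$
*and $\tilde\varphi_i$ is $1$-Lipschitz with respect to $\varrho_i$ for $i<N$.*

*(ii) Let $(X_1,\dots,X_N,Z)$ be a random vector with $(X_i,Z)\sim\hat\gamma_i$. Let $\tilde Z$ be a Borel function of $(X_1,\dots,X_N)$ that minimizes $\sum_ic_i(X_i,\cdot)$. Then $(\tilde\varphi_i)$, the laws of $(X_i,\tilde Z)$, and the law of $\tilde Z$ also form an $\epsilon$-matching equilibrium.*

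*(iii) The primal and dual solutions in Theorem 1.3 satisfy (2.3). With $\varrho_i=L_i^{(2)}d_{\mathcal Z}$ and $\hat\nu=\hat\nu_1$, they give $\epsilon\le\epsilon_{\mathsf{NX}}$.*

*(iv) Let $\hat\mu_i$ be the empirical measure of $T_i$ samples from $\mu_i$, all samples being independent. Then $\mathbb E\,\Omega_i\le Cr_{T_i}(\varrho_i)$. For $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all data satisfying (2.3),*
$$\epsilon\le\epsilon_1+C\sum_{i=1}^Nr_{T_i}(\varrho_i)+\Big(2\log(1/\delta)\sum_{i=1}^N\frac{D_i^2}{T_i}\Big)^{1/2}.$$

For an exact equilibrium of the sampled problem we have $\epsilon_1=0$, so the expected error is at most $C\sum_ir_{T_i}(\varrho_i)$.

**Remark 2.3.** The bound adapts to each category separately.

- If $c_i$ is $L_i^{(1)}$-Lipschitz in $x$, then so is every $c_i$-transform, and $\Omega_i\le2L_i^{(1)}W_1(\mu_i,\hat\mu_i)$. The better of the type rate and the quality rate therefore applies.
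- Suppose that $c_i$ depends on $z$ only through $p$ continuous features with values in $[0,1]$, and is Lipschitz in them. Then (2.2) applies with $p$ in place of $d_0$, and the sample size depends on the dimension of neither $\mathcal X_i$ nor $\mathcal Z$.

### 2.3. A uniform law for $c$-transforms

The transfers and the quality measure are computed from the sample. We therefore need an estimate that is uniform over all transfer functions.

**Theorem 2.4 (Uniform law).** *Let $\mathcal X$ and $\mathcal Z$ be compact metric spaces, and let $\varrho$ be a continuous pseudo-metric on $\mathcal Z$. Let $c\in\mathcal C(\mathcal X\times\mathcal Z)$ be $1$-Lipschitz in $z$ with respect to $\varrho$. For every $\mu\in\mathcal P(\mathcal X)$ and $T\in\mathbb N$,*
$$\mathbb E\sup_{\varphi,\varphi'\in\mathcal C(\mathcal Z)}\int(\varphi^c-\varphi'^{\,c})\,\mathrm d(\mu-\mu_T)\le C\,r_T(\varrho).$$

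For $\mathcal X=\mathcal Z$ and $c=\varrho$, the left side equals $2\,\mathbb EW_\varrho(\mu_T,\mu)$. The theorem is thus sharp on every space, up to the value of $C$.

It follows from a comparison principle for Gaussian processes. Let $(S,\varrho)$ be a finite metric space, and let $D>0$ be at least its diameter. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:S\to[-D,D]$. For a standard Gaussian vector $g=(g_z)_{z\in S}$ and $\lambda\in\mathcal P(S)$, put
$$B_\lambda(f):=\sum_{z\in S}\sqrt{\lambda_z}\,g_zf(z),\qquad G:=\sup_{\lambda\in\mathcal P(S)}\mathbb E\max_{f\in\mathcal F}B_\lambda(f). \tag{2.5}$$

**Proposition 2.5 (Comparison with varying measures).** *Let $(Y_a)_{a\in I}$ be a centered Gaussian vector. Suppose that there are $f_a\in\mathcal F$ and $\nu_a\in\mathcal P(S)$ such that*
$$\mathbb E(Y_a-Y_b)^2\le\int(f_a-f_b)^2\,\mathrm d(\nu_a+\nu_b)\qquad\text{for all }a,b\in I.$$
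*Then $\mathbb E\max_aY_a\le CG$.*

If all $\nu_a$ coincide, this follows at once from the Sudakov–Fernique inequality. In our application, $\nu_a$ is the distribution of the qualities that the agents choose under the transfer $f_a$, and it can vary abruptly with $a$.

### 2.4. Optimality of the rate

A *sampling method with budget $n$* knows the spaces and the costs, and learns about the type measures only by drawing independent agents and observing their types. It makes at most $n$ draws. It may be randomized, and it may choose the category of each draw adaptively.

**Theorem 2.6 (Lower bound).** *Let $\mathcal Z$ be a compact metric space, $N\ge2$, $T\in\mathbb N$, and $L>0$. Set $\mathcal X_i=\mathcal Z$ and $c_i=Ld_{\mathcal Z}$. Consider a sampling method with budget $NT$ that returns continuous transfers with $\sum_i\varphi_i=0$. There are $\mu_1,\dots,\mu_N$ for which*
$$\mathbb E\Big[\alpha^\star-\sum_i\int\varphi_i^{c_i}\,\mathrm d\mu_i\Big]\ge\frac{NL\,r_T}{600}.$$

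By (1.1), the bound holds for the error of the equilibrium, however the couplings are chosen. Combined with Theorem 2.2, it shows that the minimax error of transfers and a quality measure learned from $NT$ agents is of order $NLr_T$. The worst case is taken over all problems on $\mathcal Z$ whose costs are $L$-Lipschitz in the quality, and the constants are universal.

## 3. Numerical method

In this section every $c_i$ is $L$-Lipschitz in $z$, and $D$ is the diameter of $\mathcal Z$. We fix a finite set $S\subseteq\mathcal Z$ such that every quality is within distance $h$ of $S$.

**Algorithm 1.**

1. For each $i$, draw $X_{i,1},\dots,X_{i,T}$ independently from $\mu_i$.
2. Compute feasible solutions, with duality gap at most $\epsilon_{\mathsf{LP}}$, of the dual pair of linear programs
$$\min\Big\{\sum_{i,t}\sum_{z\in S}c_i(X_{i,t},z)\theta_{i,t,z}:\ \theta\ge0,\ \sum_z\theta_{i,t,z}=\tfrac1T,\ \sum_t\theta_{i,t,z}=\hat\nu_z\Big\},$$
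$$\max\Big\{\tfrac1T\sum_{i,t}y_{i,t}:\ y_{i,t}+w_{i,z}\le c_i(X_{i,t},z),\ \sum_iw_{i,z}=0\Big\}.$$
The minimum is over both $\theta$ and $\hat\nu$.
3. Put $\bar w_i(z):=\max_{s\in S}\{w_{i,s}-Ld_{\mathcal Z}(s,z)\}$. Return $\hat\nu$, the transfers $\varphi_i:=\bar w_i$ for $i<N$, and $\varphi_N:=-\sum_{i<N}\bar w_i$.
4. Allocate an agent of category $i$ as follows. Insert the agent's type at a uniformly random position in a list of $T-1$ fresh samples from $\mu_i$. Compute a $c_i$-optimal transport plan from the uniform measure on the list to $\hat\nu$, with a fixed rule for ties. Draw the quality from the agent's normalized row of this plan.

Step 4 avoids solving a transport problem for $\mu_i$ itself. The device comes from the replica matching of Hartline, Kleinberg, and Malekian [10] and from minibatch transport [7]. Let $\gamma_i$ be the joint law of type and quality in Step 4 for an agent drawn from $\mu_i$, given the outcome of Steps 1–3. Define
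$$\alpha^{\mathsf{LB}}:=\sum_i\int\min_{z\in S}\{c_i(x,z)-w_{i,z}\}\,\mu_i(\mathrm dx)-NLh,\qquad\alpha^{\mathsf{UB}}:=\sum_i\int c_i\,\mathrm d\gamma_i.$$

**Theorem 3.1 (Properties of Algorithm 1).** *Let Assumption 1.1 hold, and let each $c_i$ be $L$-Lipschitz in $z$.*

*(i) For every outcome of Step 1, $\alpha^{\mathsf{LB}}\le\alpha^\star\le\alpha^{\mathsf{UB}}$, and $(\varphi_i),(\gamma_i),\hat\nu$ form an $(\alpha^{\mathsf{UB}}-\alpha^{\mathsf{LB}})$-matching equilibrium.*

*(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\alpha^{\mathsf{UB}}-\alpha^{\mathsf{LB}}\le\epsilon_{\mathsf{LP}}+NL(h+Cr_T)+LD\sqrt{2N\log(1/\delta)/T}.$$

*(iii) Let $\mathcal Z\subseteq[0,1]^{d_0}$ carry the Euclidean metric, and let $\eta:=\epsilon/(NL)\in(0,\frac12]$. One obtains an $\epsilon$-matching equilibrium with probability at least $1-\delta$ by taking $\epsilon_{\mathsf{LP}}=\epsilon/4$, $|S|=O(\eta^{-d_0})$, and*
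$$T=O\Big(\tau(\eta)+\frac{\log(1/\delta)}{N\eta^2}\Big),\qquad\tau(\eta):=\begin{cases}\eta^{-2},&d_0=1,\\ \eta^{-2}\log(1/\eta),&d_0=2,\\ \eta^{-d_0},&d_0\ge3.\end{cases}$$
*The implied constants depend only on $d_0$. Step 2 uses $NT|S|$ cost evaluations and linear programs with $O(NT|S|)$ variables and constraints.*

**Remark 3.2 (Scope).** The couplings $\gamma_i$ are given by a sampling rule, and each use of that rule draws new agents. The bounds $\alpha^{\mathsf{LB}}$ and $\alpha^{\mathsf{UB}}$ are integrals whose evaluation is not counted in (iii). The constant $C$ from our proof is large, so these bounds are the practical measure of accuracy. For low-dimensional types with known distributions, the deterministic choice in Theorem 2.2(iii) can be better than sampling.

## 4. Proof of theoretical results

Besides Kantorovich duality [19], symmetrization and the contraction principle for random signs [18], and McDiarmid's bounded differences inequality, we use the following results.

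- **Sudakov–Fernique [18].** If centered Gaussian vectors satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\max_aY_a\le\mathbb E\max_aY'_a$.
- **Hypercontractivity [14].** If $g,g''$ are independent standard Gaussian vectors and $g'=\frac12g+\frac{\sqrt3}2g''$, then $\|\mathbb E[k(g)\mid g']\|_{2}\le\|k(g)\|_{5/4}$ for every bounded measurable $k$.
- **KKM lemma [13].** Let $S$ be finite and let $(K_z)_{z\in S}$ be closed subsets of $\mathcal P(S)$. If every $\lambda$ belongs to $K_z$ for some $z$ with $\lambda_z>0$, then $\bigcap_zK_z\ne\emptyset$.

### 4.1. Proof of Proposition 2.5

We first find one measure $\lambda$ for which Lipschitz functions with small support have small Gaussian width. We then dominate all the norms $L^2(\nu_a)$ by $L^2(\lambda)$-distances between such functions.

The first lemma combines hypercontractivity with Lipschitz truncation in the style of Hajłasz [9].

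**Lemma 4.1.** *Let $\lambda\in\mathcal P(S)$ and $q>0$. Let $f$ be a random element of $\mathcal F$, with arbitrary dependence on $g$, such that $\mathbb P(f(z)\ne0)\le q$ for every $z$. Then $\mathbb EB_\lambda(f)\le Cq^{2/3}G$.*

*Proof.* Fix $\lambda$. Let $A$ be the smallest constant such that $\mathbb EB_\lambda(f)\le Aq^{2/3}$ for all $q$ and all such $f$. It is finite by Hölder's inequality, since $S$ is finite. To bound it, we need only consider $q\le1$.

Take $g''$ independent of $(g,f)$, form $g'$ as above, and let $B'_\lambda$ be the process (2.5) built from $g'$. Put
$$\bar f:=\mathbb E[f\mid g'],\qquad H(z):=\mathbb P(f(z)\ne0\mid g').$$
Then $\mathbb EB'_\lambda(\bar f)=\mathbb EB'_\lambda(f)=\frac12\mathbb EB_\lambda(f)$. Hypercontractivity, applied to $k(g)=\mathbb P(f(z)\ne0\mid g)\in[0,1]$, gives $\|H(z)\|_2\le q^{4/5}$. Since $f\in\mathcal F$,
$$|\bar f(z)-\bar f(z')|\le\varrho(z,z')\big(H(z)+H(z')\big),\qquad|\bar f(z)|\le DH(z).$$
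For $t>0$, the restriction of $\bar f$ to $\{H\le t\}$ therefore extends to a function $f_t\in2t\mathcal F$. We use the truncated McShane extension, and take $f_t=0$ if the set is empty.

Let $b:=120^3$ and $t_j:=2^jbq^{4/5}$. As $f_t=\bar f$ for $t\ge1$, we have the finite decomposition
$$\bar f=f_{t_0}+\sum_{j\ge0}(f_{t_{j+1}}-f_{t_j}).$$
The $j$-th difference lies in $6t_j\mathcal F$. It is non-zero at $z$ only if $H(z)>t_j$, which has probability at most $(2^jb)^{-2}$. Applying the definition of $A$ to each difference gives
$$\tfrac12\mathbb EB_\lambda(f)\le2t_0G+6A\sum_{j\ge0}t_j(2^jb)^{-4/3}\le q^{4/5}\big(2bG+30b^{-1/3}A\big).$$
Since $q^{4/5}\le q^{2/3}$, it follows that $A\le4bG+A/2$. Thus $A\le8bG$. ∎

**Lemma 4.2.** *There is $\lambda\in\mathcal P(S)$ with full support such that, for all integers $n\ge0$,*
$$A_n:=\mathbb E\max\{B_\lambda(f):f\in\mathcal F,\ \lambda(f\ne0)\le4^{-n}\}\le C\,3^{-2n/3}G.$$

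*Proof.* For any $\lambda\in\mathcal P(S)$ and $U\subseteq S$, let $M_\lambda(U)$ be the maximum of $B_\lambda(f)$ over the $f\in\mathcal F$ that vanish outside $U$. Put $\beta_n:=4^n(|S|+1)/G$. Given $g$, choose a random set $U_n\subseteq S$ with probabilities proportional to
$$\big(2\cdot4^{-n}-\lambda(U)\big)^+\exp\big(\beta_nM_\lambda(U)\big).$$
The empty set has positive weight, so this is well defined. By dominated convergence, $p_n(\lambda,z):=\mathbb P(z\in U_n)$ is continuous in $\lambda$.

The set $U_n$ is nearly optimal. Let $\pi$ be the probability on subsets of $S$ proportional to the first factor above. Every $U$ with $\lambda(U)\le4^{-n}$ has $\pi(U)\ge2^{-|S|-1}$. The function $\beta\mapsto\log\sum_U\pi(U)e^{\beta M_\lambda(U)}$ is convex and vanishes at $0$, so
$$\beta_n\mathbb E[M_\lambda(U_n)\mid g]\ge\log\sum_U\pi(U)e^{\beta_nM_\lambda(U)}\ge\beta_n\max_{\lambda(U)\le4^{-n}}M_\lambda(U)-(|S|+1).$$
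Hence, for every $\lambda$,
$$A_n\le\mathbb EM_\lambda(U_n)+4^{-n}G. \tag{4.1}$$

We now choose $\lambda$. The sets
$$K_z:=\Big\{\lambda:\sum_{n\ge0}3^np_n(\lambda,z)\le8\Big\}$$
are closed, because the summands are non-negative and continuous. Since $\lambda(U_n)\le2\cdot4^{-n}$,
$$\sum_{z:\lambda_z>0}\lambda_z\sum_{n\ge0}3^np_n(\lambda,z)=\sum_{n\ge0}3^n\,\mathbb E\lambda(U_n)\le8.$$
The KKM lemma thus gives $\lambda\in\bigcap_zK_z$. For this $\lambda$, we have $p_n(\lambda,z)\le8\cdot3^{-n}$ for all $n$ and $z$.

Apply Lemma 4.1 to a maximizer in the definition of $M_\lambda(U_n)$. It gives $\mathbb EM_\lambda(U_n)\le C3^{-2n/3}G$, and (4.1) yields the claimed bound.

Finally, suppose that $\lambda_z=0$. Then $U\cup\{z\}$ has at least the weight of $U$ for every $U$. Hence $p_n(\lambda,z)\ge\frac12$ for all $n$, which is a contradiction. ∎

Fix this $\lambda$. Choose $n_0\geq1$ with $4^{n_0}\min_z\lambda_z>1$, and put $\kappa_n:=5(n+2)^2$.

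**Lemma 4.3.** *For every $\nu\in\mathcal P(S)$ there are non-negative $\zeta_n^\nu\in\mathcal F$, $0\le n<n_0$, with $\lambda(\zeta^\nu_n\ne0)\le4^{-n}$, such that*
$$\int u^2\,\mathrm d\nu\le8\sum_{n<n_0}4^n\int u^2\,\mathbf 1\{|u|\le\kappa_n\zeta_n^\nu\}\,\mathrm d\lambda\qquad\text{for all }u\in2\mathcal F.$$

*Proof.* Set $\zeta_0:=D$. For $n\ge1$, let $\pi_n$ minimize $\int\varrho\,\mathrm d\pi$ over all $\pi\in\mathcal P(S\times S)$ with first marginal $\nu$ and second marginal at most $4^n\lambda$. Let $V_n$ be the set of points where the second marginal of $\pi_n$ equals $4^n\lambda$. Then $\lambda(V_n)\le4^{-n}$, so $V_n\ne S$, and $V_n=\emptyset$ for $n\ge n_0$.

Put $\zeta_n(z):=\varrho(z,S\setminus V_n)$. We have
$$\pi_n(z,y)>0\quad\Longrightarrow\quad\varrho(z,y)\le\zeta_n(z), \tag{4.2}$$
since otherwise some mass could be redirected to a closer point with spare capacity.

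Fix $z$ with $u(z)\ne0$, and let $s:=|u(z)|/4\le D$. Let $n=n(z)$ be the largest index with $\zeta_n(z)\ge s/(n+1)$. The index $0$ qualifies, and $n<n_0$. If $\pi_{n+1}(z,y)>0$, then (4.2) and the maximality of $n$ give $\varrho(z,y)<s/(n+2)$. Since $u$ is $2$-Lipschitz and $\zeta_n$ is $1$-Lipschitz,
$$3s\le|u(y)|\le5s,\qquad\zeta_n(y)\ge\frac s{n+1}-\frac s{n+2}\ge\frac s{(n+2)^2}.$$
Therefore $u(z)^2\le2u(y)^2\,\mathbf 1\{|u(y)|\le\kappa_n\zeta_n(y)\}$.

Multiply this by $\pi_{n+1}(z,y)$, and sum over $y$ and over all $z$ with $n(z)=n$. The second marginal of $\pi_{n+1}$ is at most $4^{n+1}\lambda$, so summing over $n$ proves the claim. ∎

The next map is a multiscale spiral, similar to those in Assouad's embedding [2].

**Lemma 4.4.** *There is a map $F=(F^1,\dots,F^5):\mathbb R\times[0,\infty)\to\mathbb R^5$ with $F(\cdot,0)=0$ and the following properties. Each coordinate is $1$-Lipschitz in the first variable and $2$-Lipschitz in the second. Moreover,*
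$$|v-v'|\le9\,\|F(v,s)-F(v',s')\|_2\qquad\text{whenever }|v-v'|\le s.$$

*Proof.* Let $\chi$ vanish outside $(\frac12,2)$, satisfy $\chi(1)=1$, and be affine on $[\frac12,1]$ and on $[1,2]$. For $j\in\{0,1\}$, define the complex-valued function
$$E_j(v,s):=\sum_{l\in2\mathbb Z+j}2^l\chi(2^{-l}s)\exp(\mathrm i\,2^{-l}v),$$
and let $F:=(s,E_0,E_1)\in\mathbb R\times\mathbb C^2$. At most one term of each sum is non-zero at any point, which gives the Lipschitz bounds.

Let $0<|v-v'|\le s$. The numbers $\chi(2^{-l}s)$ sum to one, and at most two of them are non-zero. So some $l$ has $\chi(2^{-l}s)\ge\frac12$, and then $s\le2^{l+1}$. If $j$ is the parity of $l$, then
$$|E_j(v,s)-E_j(v',s)|\ge2^l\sin\big(2^{-l-1}|v-v'|\big)\ge\tfrac14|v-v'|.$$
Thus $|v-v'|\le4|E_j(v,s)-E_j(v',s')|+8|s-s'|$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Proposition 2.5.* For $a\in I$, $n<n_0$, and $1\le j\le5$, let
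$$f_a^{n,j}(z):=F^j\big(f_a(z)/\kappa_n,\ \zeta_n^{\nu_a}(z)\big).$$
This function lies in $3\mathcal F$, and $\lambda(f_a^{n,j}\ne0)\le4^{-n}$. Let $u:=f_a-f_b$. Lemma 4.4 gives the pointwise bound
$$u^2\,\mathbf 1\{|u|\le\kappa_n\zeta_n^{\nu_a}\}\le81\kappa_n^2\sum_j(f_a^{n,j}-f_b^{n,j})^2,$$
and the same bound holds with $\nu_b$ in place of $\nu_a$. By Lemma 4.3,
$$\mathbb E(Y_a-Y_b)^2\le36^2\sum_{n,j}4^n\kappa_n^2\int(f_a^{n,j}-f_b^{n,j})^2\,\mathrm d\lambda.$$
The right side equals $\mathbb E(Y'_a-Y'_b)^2$ for
$$Y'_a:=36\sum_{n,j}2^n\kappa_nB_\lambda^{n,j}(f_a^{n,j}),$$
where the $B_\lambda^{n,j}$ are independent copies of $B_\lambda$. The Sudakov–Fernique inequality and Lemma 4.2 yield
$$\mathbb E\max_aY_a\le540\sum_n2^n\kappa_nA_n\le CG\sum_{n\ge0}(n+2)^2\big(2\cdot3^{-2/3}\big)^n.$$
The series converges because $3^{2/3}>2$. ∎

### 4.2. Proof of Theorem 2.4

If $\varrho\equiv0$, then every $\varphi^c-\varphi'^{\,c}$ is constant and there is nothing to prove. Otherwise, let $D>0$ be the $\varrho$-diameter of $\mathcal Z$, and let $o$ be one of two points at distance $D$.

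For a signed measure $m$, let $\|m\|$ be the supremum of $\int f\,\mathrm dm$ over all $1$-Lipschitz $f:\mathcal Z\to[-D,D]$. Then $\|\lambda-\lambda'\|=W_\varrho(\lambda,\lambda')$ for probability measures. With $v_z:=\delta_z-\delta_o$ and random signs $\sigma_l$, put
$$R(n):=\max_{z_1,\dots,z_n\in\mathcal Z}\mathbb E\Big\|\sum_{l=1}^n\sigma_lv_{z_l}\Big\|.$$
This function is non-decreasing and subadditive, so $R(n)\le(1+n/T)R(T)$. We also use Khinchin's bound $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$.

**Lemma 4.5.** *The following statements hold.*

*(i) $\frac12Tr_T(\varrho)\le R(T)\le10\,Tr_T(\varrho)$.*

*(ii) There is a set $S\subseteq\mathcal Z$, on which $\varrho$ is a metric, such that every point of $\mathcal Z$ is within $3r_T(\varrho)$ of $S$ and the constant in (2.5) satisfies $G\le60\sqrt T\,r_T(\varrho)$.*

*Proof.* (i) The first inequality is symmetrization. For the second, fix $z_1,\dots,z_T$ and put $z_0:=o$. Draw independent labels $l_t,l'_t$ for $t\le T$. Each equals $0$ with probability $\frac12$, and equals each of $1,\dots,T$ with probability $\frac1{2T}$. By symmetry and the triangle inequality,
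$$\mathbb E\Big\|\sum_t\sigma_t(\delta_{z_{l_t}}-\delta_{z_{l'_t}})\Big\|\le2Tr_T(\varrho).$$
For each $l\ge1$, keep only the first term with labels $(l,0)$, if there is one. Removing the other terms does not increase the expectation. Each $l$ is kept with probability $1-(1-\frac1{4T})^T>\frac15$. Jensen's inequality with respect to the labels then bounds the left side from below by $\frac15\mathbb E\|\sum_l\sigma_lv_{z_l}\|$.

(ii) Taking all $z_l$ at distance $D$ from $o$ gives $R(T)\ge D\sqrt{T/2}$. In particular $r_T(\varrho)>0$.

There cannot be $T+1$ points with pairwise distances above $3r_T(\varrho)$. Indeed, $T$ samples from the uniform measure on such points miss an expected mass of $(1-\frac1{T+1})^T>\frac13$, which contradicts Definition 2.1. A maximal set $S$ with pairwise distances above $3r_T(\varrho)$ thus has the covering property and satisfies $|S|\le T$.

Fix $\lambda\in\mathcal P(S)$, and put $n_z:=\lceil T\lambda_zg_z^2\rceil$, so that $\mathbb E\sum_zn_z\le2T$. Condition on $(|g_z|)_z$ and replace $\sqrt{T\lambda_z}\,g_z$ by $\sqrt2$ times a sum of $n_z$ new random signs. By Khinchin's bound, the contraction principle, and Jensen's inequality, this does not decrease the expected norm below. Hence
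$$\mathbb E\Big\|\sum_z\sqrt{T\lambda_z}\,g_zv_z\Big\|\le\sqrt2\,\mathbb ER\Big(\sum_zn_z\Big)\le3\sqrt2\,R(T).$$
Replacing $v_z$ by $\delta_z$ adds at most $D\sqrt T\le\sqrt2R(T)$. Every function in $\mathcal F$ extends to $\mathcal Z$ with the same bounds, so $\sqrt T\,G\le6R(T)$. Now apply (i). ∎

*Proof of Theorem 2.4.* For $\varphi\in\mathcal C(\mathcal Z)$, the function $\bar\varphi(z):=\max_y\{\varphi(y)-\varrho(y,z)\}$ is $1$-Lipschitz and satisfies
$$\bar\varphi\ge\varphi,\qquad\bar\varphi^c(x)=\min_{y,z}\{c(x,z)+\varrho(y,z)-\varphi(y)\}=\varphi^c(x). \tag{4.3}$$
Constants integrate to zero against $\mu-\mu_T$. We may therefore restrict the supremum to $1$-Lipschitz functions bounded by $D$.

Take $S$ from Lemma 4.5. For $f\in\mathcal F$, let $h_f(x):=\min_{z\in S}\{c(x,z)-f(z)\}$. If $f=\varphi|_S$, then $0\le h_f-\varphi^c\le6r_T(\varrho)$. Let $X_1,\dots,X_T$ be the sample. Symmetrization with standard Gaussian multipliers $g_t$ bounds the expectation in the theorem by
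$$12r_T(\varrho)+\frac{2\sqrt{2\pi}}{\sqrt T}\,\mathbb E\sup_{f\in\mathcal F}Y_f,\qquad Y_f:=\frac1{\sqrt T}\sum_{t=1}^Tg_th_f(X_t). \tag{4.4}$$

Condition on the sample. Let $z_t(f)$ attain the minimum in $h_f(X_t)$, and let $\nu_f:=\frac1T\sum_t\delta_{z_t(f)}$. Inserting each minimizer into the other minimum gives
$$(f'-f)(z_t(f))\le h_f(X_t)-h_{f'}(X_t)\le(f'-f)(z_t(f')).$$
Consequently,
$$\mathbb E_g(Y_f-Y_{f'})^2\le\int(f-f')^2\,\mathrm d(\nu_f+\nu_{f'}).$$
Proposition 2.5 applies to every finite subset of $\mathcal F$. Since $f\mapsto Y_f$ is continuous, we obtain $\mathbb E_g\sup_fY_f\le CG\le C\sqrt T\,r_T(\varrho)$. Inserting this into (4.4) completes the proof. ∎

### 4.3. Proof of Theorem 2.2

(i) For $i<N$, (4.3) shows that $\tilde\varphi_i$ is $1$-Lipschitz, that $\tilde\varphi_i\ge\varphi_i$, and that $\tilde\varphi_i^{c_i}=\varphi_i^{c_i}$. Hence $\tilde\varphi_N\le\varphi_N$, and so $\psi_i\le\varphi_i^{c_i}\le\tilde\varphi_i^{c_i}$ for all $i$.

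Kantorovich duality states that $W_c(\mu,\nu)=\sup_\varphi\{\int\varphi^c\,\mathrm d\mu+\int\varphi\,\mathrm d\nu\}$. It implies
$$W_{c_i}(\mu_i,\hat\nu)-\int\psi_i\,\mathrm d\mu_i\le W_{c_i}(\hat\mu_i,\hat\nu)-\int\psi_i\,\mathrm d\hat\mu_i+\Delta_i.$$
Gluing $\hat\theta_i$ to a $\varrho_i$-optimal coupling of $\hat\nu_i$ and $\hat\nu$, and using (2.1), gives
$$W_{c_i}(\hat\mu_i,\hat\nu)\le\int c_i\,\mathrm d\hat\theta_i+W_{\varrho_i}(\hat\nu_i,\hat\nu).$$
Summing over $i$ and using (2.3) proves (2.4), and hence the error bound $\epsilon_1+\sum_i\Delta_i$.

Replacing each $\psi_i$ by $\varphi_i^{c_i}$ preserves (2.3) and does not change the constructed equilibrium. After this replacement $\Delta_i\le\Omega_i$, which gives the other error bound.

(ii) The type marginals are unchanged, and $\sum_ic_i(X_i,\tilde Z)\le\sum_ic_i(X_i,Z)$.

(iii) A dual solution in [15] consists of $\psi_i\in\operatorname{span}(\{1\}\cup\mathcal G_i)$ and $\varphi_i\in\operatorname{span}\mathcal H$ satisfying the first two conditions of (2.3). The moment constraints give $\int\psi_i\,\mathrm d\hat\mu_i=\int\psi_i\,\mathrm d\mu_i$, so the third condition is the assumed duality gap. Every $\varphi^{c_i}$ is $L_i^{(1)}$-Lipschitz, whence
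$$\Delta_i\le L_i^{(1)}W_1(\mu_i,\hat\mu_i)\le L_i^{(1)}\overline W_{\mu_i,\mathcal G_i}.$$
Finally, $W_{\varrho_i}(\hat\nu_i,\hat\nu_1)\le L_i^{(2)}\overline W_{\mathcal H}$, and this term vanishes for $i=1$.

(iv) The bound on $\mathbb E\Omega_i$ is Theorem 2.4. By (4.3), we may take $\varphi$ and $\varphi'$ to be $1$-Lipschitz in the definition of $\Omega_i$. The values of $\varphi^{c_i}-\varphi'^{\,c_i}$ then lie between $\min(\varphi'-\varphi)$ and $\max(\varphi'-\varphi)$, which differ by at most $2D_i$. Changing one sample of category $i$ therefore changes $\sum_j\Omega_j$ by at most $2D_i/T_i$. McDiarmid's inequality gives
$$\mathbb P\Big(\sum_i(\Omega_i-\mathbb E\Omega_i)>t\Big)\le\exp\Big(-\frac{t^2}{2\sum_iD_i^2/T_i}\Big).$$
The $\Omega_i$ depend only on the samples, so the conclusion holds for all data at once. ∎

### 4.4. Proof of Theorem 2.6

We may assume that $\mathcal Z$ has at least two points. We use the notation of Section 4.2 with $\varrho=d_{\mathcal Z}$.

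Take $T$ points that attain $R(T)$ and repeat each of them $50$ times. This gives points $z_1,\dots,z_n$ with $n=50T$. By Khinchin's bound and Jensen's inequality,
$$\mathbb E\Big\|\sum_{l=1}^n\sigma_lv_{z_l}\Big\|\ge5R(T).$$
Let $M:=\lfloor N/2\rfloor$ and $\bar\mu:=\frac12\delta_o+\frac1{2n}\sum_l\delta_{z_l}$. With random signs $\sigma_{i,l}$, define the probability measures
$$\mu_i:=\bar\mu+\frac1{2n}\sum_{l=1}^n\sigma_{i,l}v_{z_l}\quad(i\le M),\qquad\mu_i:=\bar\mu\quad(i>M).$$
Pair category $i\le M$ with category $M+i$. The triangle inequality gives $\alpha^\star\ge L\sum_{i\le M}W_1(\mu_i,\bar\mu)$, so
$$\mathbb E\alpha^\star\ge\frac{5LM\,R(T)}{2n}. \tag{4.5}$$
For the returned transfers, $\varphi_i^{c_i}$ is $L$-Lipschitz and $\varphi_i^{c_i}\le-\varphi_i$. Thus $\sum_i\varphi_i^{c_i}\le0$, and
$$\sum_{i=1}^N\int\varphi_i^{c_i}\,\mathrm d\mu_i\le\sum_{i\le M}\int\varphi_i^{c_i}\,\mathrm d(\mu_i-\bar\mu). \tag{4.6}$$

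A draw from $\mu_i$, $i\le M$, is generated by choosing a uniform index $l$ and returning $z_l$ if $\sigma_{i,l}=1$ and $o$ otherwise. We reveal $l$ and $\sigma_{i,l}$ to the method. Let $\tau_i$ be the number of draws from category $i$, and let $I_i$ be the set of revealed indices. Given all that the method has seen, the other signs have mean zero. The expectation of the $i$-th term on the right of (4.6) is therefore at most
$$\frac L{2n}\,\mathbb E\Big\|\sum_{l\in I_i}\sigma_{i,l}v_{z_l}\Big\|.$$

Fix $i$, and generate the potential draws of all categories in advance. Let $\mathcal A_j$ be generated by the method's random seed, the signs and draws of the other categories, and the indices and signs of the first $j$ draws of category $i$. Then $\tau_i$ is a stopping time for $(\mathcal A_j)$. Put $\xi_j:=\sigma_{i,l}v_{z_l}$ if the $j$-th draw has a new index $l$, and $\xi_j:=0$ otherwise. These are martingale differences, and the sum over $I_i$ equals $\sum_{j\le\tau_i}\xi_j$.

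Split this sum into consecutive blocks of $T$ draws. The block that begins after draw $kT$ vanishes unless $\tau_i>kT$, which is an event in $\mathcal A_{kT}$. By optional stopping, its conditional expected norm is at most that of the complete block, and this is at most $R(T)$. Hence
$$\mathbb E\Big\|\sum_{j\le\tau_i}\xi_j\Big\|\le R(T)\sum_{k\ge0}\mathbb P(\tau_i>kT)\le R(T)\Big(1+\frac{\mathbb E\tau_i}T\Big).$$
Since $\sum_i\tau_i\le NT$ and $N\le3M$, the expectation of the left side of (4.6) is at most $4LMR(T)/(2n)$. By (4.5) and Lemma 4.5(i), the expected sub-optimality is at least
$$\frac{LM\,R(T)}{100\,T}\ge\frac{NL\,r_T}{600}.$$
This is an average over the signs, so some fixed choice of signs attains it. ∎

### 4.5. Proof of Theorem 3.1

(i) As in (4.3), $\bar w_i^{c_i}(x)=\min_{z\in S}\{c_i(x,z)-w_{i,z}\}$. Choosing a point of $S$ within $h$ of a given quality shows that $\sum_i\bar w_i\ge-NLh$, that is, $\varphi_N\le\bar w_N+NLh$. Put
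$$\psi_i:=\bar w_i^{c_i}\quad(i<N),\qquad\psi_N:=(\bar w_N+NLh)^{c_N}.$$
Then $\psi_i\le\varphi_i^{c_i}$ and $\alpha^{\mathsf{LB}}=\sum_i\int\psi_i\,\mathrm d\mu_i$.

If the agent in Step 4 has law $\mu_i$, then the list consists of $T$ independent samples, and the agent's position is uniform and independent of the list. Given the list, the agent's quality thus has law $\hat\nu$. Hence $\gamma_i\in\Gamma(\mu_i,\hat\nu)$, and (1.1) proves (i).

(ii) Condition on Steps 1–3. The same observation gives $\int c_i\,\mathrm d\gamma_i=\mathbb EW_{c_i}(\mu'_i,\hat\nu)$, where $\mu'_i$ is the empirical measure of the list. To bound this, generate the list as the first coordinates of $T$ independent pairs from an optimal coupling of $\mu_i$ and $\hat\nu$. Then transport the empirical measure of the second coordinates to $\hat\nu$. This shows that
$$\int c_i\,\mathrm d\gamma_i\le W_{c_i}(\mu_i,\hat\nu)+Lr_T.$$

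Since $\bar w_i^{c_i}(X_{i,t})\ge y_{i,t}$, the functions $\psi_i,\varphi_i$ and the plans from Step 2 satisfy (2.3) with $\hat\nu_i=\hat\nu$ and $\epsilon_0=\epsilon_{\mathsf{LP}}+NLh$. Each $\psi_i$ is a $c_i$-transform, so $\Delta_i\le\Omega_i$. By (2.4),
$$\alpha^{\mathsf{UB}}-\alpha^{\mathsf{LB}}\le\epsilon_{\mathsf{LP}}+NL(h+r_T)+\sum_i\Omega_i.$$
The bounds on $\sum_i\Omega_i$ from Section 4.3, with $\varrho_i=Ld_{\mathcal Z}$, give (ii).

(iii) Take $h=\eta/4$ and let $S$ be a maximal $h$-separated subset of $\mathcal Z$, so that $|S|=O(\eta^{-d_0})$. The rate $r_T$ of $\mathcal Z$ is at most that of the cube. By (2.2), a value of $T$ of the stated order makes each of the two remaining terms in (ii) at most $\epsilon/4$. The counts of evaluations, variables, and constraints follow from Step 2. ∎

## References

[1] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

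[2] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

[3] S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 31(6):2567–2584, 2021.

[4] G. Carlier and I. Ekeland. Matching for teams. *Econom. Theory*, 42(2):397–418, 2010.

[5] G. Carlier, A. Oberman, and E. Oudet. Numerical methods for matching for teams and Wasserstein barycenters. *ESAIM Math. Model. Numer. Anal.*, 49(6):1621–1642, 2015.

[6] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

[7] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. In *AISTATS*, 2020.

[8] M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. arXiv:2306.13580, 2023.

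[9] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 5:403–415, 1996.

[10] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. In *SODA*, 2011.

[11] F. Heinemann, A. Munk, and Y. Zemel. Randomized Wasserstein barycenter computation: Resampling with statistical guarantees. *SIAM J. Math. Data Sci.*, 4(1):229–259, 2022.

[12] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.

[13] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 14:132–137, 1929.

[14] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[15] A. Neufeld and Q. Xiang. Feasible approximation of matching equilibria for large-scale matching for teams problems. arXiv:2308.03550. Definition 1.2 follows the revised version, in which the approximation theorem is numbered 3.3.

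[16] L. Portales, E. Pauwels, and E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. Preprint, 2025.

[17] M. Staib, S. Claici, J. M. Solomon, and S. Jegelka. Parallel streaming Wasserstein barycenters. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
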